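# Asymptotic Theory for Data-Driven Regularization: A Stein Effect for Fitting a Straight Line

Claude

*Autonomous unpublished manuscript*

## Abstract

A well chosen regularizer lowers the prediction risk of least squares by an amount of order $n^{-2}$. The right choice depends on the unknown distribution, and a wrong one does harm. We ask whether the data can make the choice safely in random design, misspecified linear regression with bounded, noisy observations. For models with an intercept we answer the question completely. The answer depends on the number of input directions, and not on the number of weights. A single estimator, uniformly no worse than least squares up to $o(n^{-2})$, gains order $n^{-2}$ at every distribution with at least three input directions. With one or two directions this is impossible. In particular, a Stein effect occurs when only a slope and an intercept are fitted, as soon as the covariate takes three values. No rule for choosing the ordinary ridge parameter achieves the improvement in three or more dimensions.

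## 1 INTRODUCTION

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be an i.i.d. training sample from a distribution $P$ on $\mathbb R^d\times\mathbb R$. Ridge regression selects the weight vector $\hat w_n(\lambda)$ by the criterion

$$(1)\qquad \frac1n\sum_1^n (Y_i-X_i^Tw)^2+\lambda\|w\|^2=\min!$$

We write $\hat w_n$ for the least squares solution of smallest norm. The regression function need not be linear, and the noise may depend on the input. The risk of a weight vector, and the gain of an estimator $\tilde w_n$ over least squares, are

$$(2)\qquad r_P(w):=\mathbb E_P(Y-X^Tw)^2,\qquad \Delta_n(P):=\mathbb E_P[r_P(\hat w_n)-r_P(\tilde w_n)].$$

Koistinen (1998) determined the gain for $d=1$ and deterministic $\lambda$. Suppose that $\mathbb EX^2=1$, let $w^*\neq0$ minimize the risk, and put $\varepsilon=Y-w^*X$ and

$$(3)\qquad \alpha_1=\big(\mathbb E[X^2\varepsilon^2]-2w^*\mathbb E[X^3\varepsilon]\big)/(w^*)^2 .$$

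If $\alpha_1>0$, the best $\lambda$ is about $\alpha_1/n$, and it gains about $\alpha_1^2(w^*)^2n^{-2}$. Under misspecification $\alpha_1$ can be negative, and then regularization hurts. He left open the case where the sample is used to choose the regularization.

Since $P$ is unknown, that is the case of interest, and the basic question is whether *any* use of the sample can guarantee an improvement. Results for normal models (Stein, 1956; Baranchik, 1973) suggest that three weights should be needed. We show that two weights are enough, and that the number three refers to the directions of the input.

Section 2 states the results. Section 3 reduces the construction to a property of certain flows on the space of distributions, and treats $d\ge3$. Section 4 treats $d=2$, which is the main case. Section 5 proves the negative results.

## 2 SAFE REGULARIZATION IN LINEAR REGRESSION

For a distribution $P$ put

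$$A(P):=\mathbb E_P[XX^T],\qquad w(P):=A(P)^{-1}\mathbb E_P[XY],\qquad \varepsilon_P(x,y):=y-x^Tw(P).$$

Let $\mathcal P_M$ consist of the distributions on the ball $\|(x,y)\|\le M$ with $\det A(P)\ge1/M$. This set is compact in the weak topology, which we use throughout. Put $\mathcal P:=\bigcup_M\mathcal P_M$. An estimator is not told the value of $M$.

We say that an estimator is *safe* if

$$(4)\qquad \liminf_{n\to\infty}\ \inf_{P\in\mathcal P_M}n^2\Delta_n(P)\ge0\quad\text{for every }M,$$

and that it *improves at* $P$ if $\liminf_n n^2\Delta_n(P)>0$. The uniformity in (4) prevents an estimator from hiding its losses in a set of distributions which moves with $n$.

An *input direction* of $P$ is a line through the origin which contains a nonzero point of the support of $X$. Every $P\in\mathcal P$ has at least $d$ input directions.

**Assumption 1** *The response is noisy: $\operatorname{Var}(Y\mid X)>0$ almost surely.*

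**Assumption 2** *For some vector $u$, almost surely $|u^TX|\ge1$.*

Assumption 2 holds whenever the model has an intercept. For $d=1$ it is assumption 2(a) of Koistinen (1998).

**Theorem 1** *For every $d\ge2$ there is a safe estimator which improves at every $P\in\mathcal P$ that has at least three input directions and satisfies assumptions 1 and 2. For $d\ge3$ assumption 2 can be omitted.*

To state the converse, let $\eta=(a,B)$ consist of a vector and a symmetric matrix, and define

$$(5)\qquad \theta_\eta(x,y):=(a^Tx)\,y-x^TBx,\qquad P_\eta:=e^{\theta_\eta}P\,/\,\mathbb E_Pe^{\theta_\eta}.$$

The distribution $P_\eta$ has the same support as $P$, inherits assumptions 1 and 2, and tends to $P$ as $\eta\to0$.

**Theorem 2** *Let $P\in\mathcal P$ satisfy assumption 2 and have at most two input directions. For any safe estimator, the set of $\eta$ such that it improves at $P_\eta$ has Lebesgue measure zero.*

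Consider fitting a straight line, so that $X=(1,U)^T$. By theorems 1 and 2, a safe improvement at all noisy distributions with a given support of $U$ exists if and only if that support has at least three points. In the one-dimensional setting, theorem 2 rules out such an improvement for every method, including cross validation.

In higher dimensions a single regularization parameter is still not enough.

**Theorem 3** *Let $d$ be arbitrary, let $e_1,\ldots,e_d$ be the coordinate vectors, and let $P$ be uniform on $\{e_1,\ldots,e_d\}\times\{1,2\}$. The conclusion of theorem 2 holds for every safe estimator of the form $\hat w_n(\hat\lambda_n)$, where $\hat\lambda_n\ge0$ is any function of the sample.*

## 3 A CRITERION FOR SAFE IMPROVEMENT

Fix $M$. Let $\mathcal M$ be the compact set of all distributions on the ball of radius $M$, and let $\mathcal M_+$ be the convex subset where $\det A>0$. We write $\xi=(x,y)$.

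For $P\in\mathcal M_+$ and $v\in\mathbb R^d$ consider the differential equation

$$(6)\qquad \dot a=v,\qquad \dot B=\tfrac12\big(v\,w(P_\eta)^T+w(P_\eta)\,v^T\big),\qquad \eta(0)=0,$$

and write $P_s:=P_{\eta(s)}$. Then $\dot\theta=(v^Tx)\varepsilon_{P_s}$, which has mean zero under $P_s$. Hence the normalizing constant in (5) stays equal to one, and

$$(7)\qquad \dot P_s=(v^Tx)\,\varepsilon_{P_s}\,P_s .$$

**Proposition 1** *The solution of (6) exists for all real $s$.*

PROOF It suffices to consider $s>0$. Suppose that the maximal interval is $[0,s_*)$ with $s_*<\infty$. Both $\mathbb E_{P_s}\varepsilon_{P_s}^2$ and $\mathbb E_{P_s}(X^Tw(P_s))^2$ are at most $M^2$. By (7), $P_s$ therefore converges in total variation to some $P_*$. If $A(P_*)$ is invertible, the right side of (6) stays bounded, which contradicts maximality.

Otherwise the range $H$ of $A(P_*)$ is a proper subspace, and $f(s):=P_s(X\notin H)$ is positive and tends to zero. Since $\mathbb E_{P_s}[XX^T;X\in H]\to A(P_*)$, the projection $w_H$ of $w(P_s)$ onto $H$ stays bounded. The two weight vectors give the same predictions on $H$, so the optimality of $w(P_s)$ yields

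$$\mathbb E_{P_s}[\varepsilon_{P_s}^2;X\notin H]\le\mathbb E_{P_s}[(Y-X^Tw_H)^2;X\notin H]=O(f(s)).$$

By (7) and the Cauchy–Schwarz inequality, $\dot f=O(f)$. Thus $f$ cannot reach zero in finite time. □

Put $\Phi_vP:=P_1$. Then $\Phi_{sv}P=P_s$, and $\Phi_v$ is a homeomorphism of $\mathcal M_+$ which preserves supports and has inverse $\Phi_{-v}$. Moreover,

$$(8)\qquad \Phi_vP=\exp\{(v^Tx)(y-\beta^Tx)\}\,P,\qquad\text{where}\quad \beta=\int_0^1w(P_s)\,ds .$$

Call a functional $F$ on $\mathcal M_+$ *smooth* if there is a continuous function $F'(Q,\xi)$, of mean zero under $Q$, such that

$$F(Q_1)-F(Q_0)=\int_0^1\!\!\int F'\big(Q_0+s(Q_1-Q_0),\xi\big)\,(Q_1-Q_0)(d\xi)\,ds .$$

Continuously differentiable functions of finitely many moments are smooth. For instance, $w'(Q,\xi)=A(Q)^{-1}x\,\varepsilon_Q(\xi)$. If $F$ is smooth, then so is $F\circ\Phi_v$, with a derivative that is jointly continuous in $(v,Q,\xi)$. This follows from the variational equation for (6), whose right side is a differentiable function of the integrals of $xye^{\theta_\eta}$ and $xx^Te^{\theta_\eta}$.

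By (7), the derivative of $F$ along the flow is

$$D_vF(Q):=\frac{d}{ds}F(\Phi_{sv}Q)\Big|_{s=0}=\mathbb E_Q[F'(Q,\xi)\,(v^TX)\,\varepsilon_Q],$$

which is linear in $v$. For a smooth $h:\mathcal M_+\to\mathbb R^d$ put $\operatorname{div}h:=\sum_jD_{e_j}h_j$.

Let $\hat P_n$ be the empirical distribution. Fix a smooth function $q$ with $q(s)=0$ for $s\le1/(4M)$ and $q(s)=s$ for $s\ge1/(2M)$. We use the estimators

$$(9)\qquad \tilde w_n=\hat w_n-n^{-1}g(\hat P_n),\qquad g:=q(\det A)\,h,$$

with $g:=0$ outside $\mathcal M_+$. The difference of risks in (2) is then bounded, even when least squares has infinite expected risk.

**Proposition 2** *For the estimator (9), uniformly in $P\in\mathcal P_M$,*

$$(10)\qquad n^2\Delta_n(P)\to\Gamma_h(P):=2\det A\,\operatorname{div}h-(\det A)^2\,h^TAh .$$

PROOF Put $G(Q,\xi):=g(Q)^Tx\,\varepsilon_Q(\xi)$, extended by zero to all of $\mathcal M$. Then

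$$n^2\Delta_n(P)=-2n\,\mathbb E\,G(\hat P_n,\xi_0)-\mathbb E\,[g(\hat P_n)^TA(P)g(\hat P_n)],$$

where $\xi_0$ is an independent observation. Let $\hat P_n^0$ be the empirical distribution with $\xi_1$ replaced by $\xi_0$. The normal equations give $\mathbb E\,G(\hat P_n,\xi_1)=0$. By exchangeability,

$$n\,\mathbb E\,G(\hat P_n,\xi_0)=n\,\mathbb E\,[G(\hat P_n^0,\xi_1)-G(\hat P_n,\xi_1)]\to\mathbb E\,[G'(P,\xi_1;\xi_0)-G'(P,\xi_1;\xi_1)],$$

where $G'$ is the derivative in the first argument. The convergence is uniform, because $G'$ is continuous on a compact set and $\hat P_n\to P$ in probability uniformly over $\mathcal M$. The first term has mean zero. The product rule gives

$$\mathbb E\,G'(P,\xi_1;\xi_1)=\operatorname{div}g-\mathbb E_P[(g^TX)(X^TA^{-1}X)\varepsilon_P]=\operatorname{div}g-D_{g(P)}\log\det A .$$

In a neighborhood of $\mathcal P_M$ we have $g=(\det A)h$, so the last expression equals $\det A\,\operatorname{div}h$. □

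**Remark** For $d=1$, ridge regression with $\lambda=k/n$ corresponds to leading order to $h=kw/A^2$. At $A=1$, formula (10) gives $(w^*)^2(2k\alpha_1-k^2)$, in agreement with (3).

We now need to make $\Gamma_h$ positive. Consider a random polygonal path $a(s)$, $s\ge0$, in $\mathbb R^d$. It starts at zero and has constant velocity on each interval $[j-1,j]$, with speed at most a deterministic number $L_j\ge1$. Let $\Psi_s$ be the map obtained by applying in order the flows of the segments traversed up to time $s$. Thus $\Psi_sP=e^{\theta_\eta}P$, where $\eta=(a(s),B)$ for some $B$.

Call a compact subset $S$ of some $\mathcal P_{M_0}$ *transient* if there are such a random path and a constant $C$ with

$$(11)\qquad p_j(Q):=\int_{j-1}^j\Pr\{\Psi_s^{-1}Q\in S\}\,ds\le CL_j^{-2}j^{-4}\qquad\forall\,j\ge1,\ Q\in\mathcal P .$$

**Proposition 3** *Given countably many transient sets, there is a safe estimator which improves at every distribution in their union.*

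PROOF First consider one transient set $S$, and fix $M\ge M_0$ and an integer $J\geq 2$. Put $\omega:=(1+\|A\|)\det A$. We have $p_j(Q)=0$ unless $Q$ is carried by the ball of radius $M_0$. Hence $\omega p_j<C_0L_j^{-2}j^{-4}$ for a constant $C_0$ which depends on neither $M$ nor $J$.

There are smooth functionals $W$ with values in $[0,1]$ which decrease pointwise to $1_S$. Indeed, by the Stone–Weierstrass theorem the distance to $S$ is a uniform limit of polynomials in moments, and we can take products of smooth cutoffs of these. The continuous functions

$$p_j^W(Q):=\int_{j-1}^j\mathbb E\,W(\Psi_s^{-1}Q)\,ds$$

then decrease to $p_j$. By compactness we can fix $W\ge1_S$ so that

$$(12)\qquad \omega\,p_j^W\le C_0L_j^{-2}j^{-4}\quad\text{on }\mathcal P_M,\qquad j=1,\ldots,J.$$

Let $\mu$ be the continuous function with $\mu(0)=1$ and slope $j^{-2}$ on $[j-1,j]$ for $j<J$, which falls linearly to zero on $[J-1,J]$. Then $0\le\mu\le3$. Define the smooth functional

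$$h(Q):=\mathbb E\int_0^J\mu(s)\,\dot a(s)\,W(\Psi_s^{-1}Q)\,ds .$$

Inside a segment we have $\frac d{ds}W(\Psi_s^{-1}Q)=-D_{\dot a(s)}(W\circ\Psi_s^{-1})(Q)$. Integration by parts therefore gives

$$\operatorname{div}h(Q)=W(Q)+\mathbb E\int_0^J\dot\mu(s)W(\Psi_s^{-1}Q)\,ds\ \ge\ W+\Sigma-4p_J^W,\qquad \Sigma:=\sum_1^Jj^{-2}p_j^W .$$

By the Cauchy–Schwarz inequality and (12), on $\mathcal P_M$,

$$\det A\cdot h^TAh\le9\,\omega\Big(\sum_1^JL_jp_j^W\Big)^2\le9\,\Sigma\sum_1^Jj^2L_j^2\,\omega p_j^W\le18\,C_0\Sigma .$$

With $c:=1/(9C_0)$ we obtain

$$(13)\qquad \Gamma_{ch}\ge c\det A\,(2W-8p_J^W)\ge2c\det A\cdot1_S-J^{-4}\quad\text{on }\mathcal P_M .$$

Now let the transient sets be $S_1,S_2,\ldots$, with constants $c_1,c_2,\ldots$. For an integer $M\geq2$ take $J=M$, and let $h_M$ be the sum of the functionals in (13), with weights $2^{-i}$, over those $i\le M$ for which $S_i\subset\mathcal P_M$. Since $\Gamma_h$ is concave in $h$ and $\Gamma_0=0$,

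$$\Gamma_{h_M}\ge\sum_i2^{1-i}c_i\det A\cdot1_{S_i}-M^{-4}\quad\text{on }\mathcal P_M,$$

with the same range of $i$. Choose an increasing sequence $n_M$ such that the error in proposition 2 for $h_M$ is at most $1/M$ when $n\ge n_M$. The estimator which uses (9) with $h_M$ for $n_M\le n<n_{M+1}$ has the required properties. □

The next result bounds the displacement between two visits to a set.

**Proposition 4** *The distributions in $\mathcal P$ which satisfy assumption 1 and have at least three input directions are covered by countably many compact sets $S$, each contained in some $\mathcal P_M$, with the following property. If $P$ and $e^{\theta_\eta}P$ both belong to $S$, then $\|a\|\le C_S$. If $d=2$, then also $\|B\|\le C_S$.*

PROOF Write $\theta_\eta=\langle\eta,T\rangle$ with $T=(xy,-xx^T)$, and let $D$ be the diameter of the range of $T$ on the ball of radius $M$. Cover $\mathcal P_M$ by countably many compact sets such that, on each of them and for some $c>0$, the matrix $\operatorname{Cov}_PT$ has constant rank, its nonzero eigenvalues are at least $c$, and $\mathbb E_PT$ varies by at most $c/(2D)$.

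Let $P$ and $e^{\theta_\eta}P$ lie in one such set. Write the projection of $\eta$ onto the range of $\operatorname{Cov}_PT$ as $s_0\eta_0$, with $s_0\ge0$ and $\eta_0$ a unit vector in that range. The rest of $\eta$ contributes only a constant to $\theta_\eta$. The density of $P_{s\eta_0}$ with respect to $P$ is at least $e^{-Ds}$. The derivative in $s$ of the mean of $\langle\eta_0,T\rangle$ under $P_{s\eta_0}$ is its variance, and so is at least $ce^{-Ds}$. Thus $(c/D)(1-e^{-Ds_0})\le c/(2D)$, that is, $Ds_0\le\log2$. Since $\mathbb E_Pe^{\theta_\eta}=1$, it follows that $|\theta_\eta|\le1$ almost surely.

By assumption 1, for some $\delta>0$ and all $\eta$,

$$\mathbb E_P\theta_\eta^2\ge\mathbb E_P[\operatorname{Var}(Y\mid X)(a^TX)^2]\ge\delta\|a\|^2 .$$

A quadratic form in two variables which vanishes on three lines is zero. So for $d=2$ we even have $\mathbb E_P\theta_\eta^2\ge\delta\|\eta\|^2$ for some $\delta>0$. For fixed $\delta$ these conditions are closed in $P$. Intersect them, for rational $\delta$, with the sets above. □

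PROOF OF THEOREM 1 FOR $d\ge3$ Let $S$ be one of the sets in proposition 4. Let the path follow a ray of uniformly distributed direction, with $\|a(j)\|=2^j-1$ and $L_j=2^j$. For $j\ge2$ and $s$ uniform on $[j-1,j]$, the point $a(s)$ has density $O(2^{-dj})$. For given $Q$, all values of $a(s)$ with $\Psi_s^{-1}Q\in S$ lie within distance $C_S$ of each other. Hence $p_j=O(2^{-dj})$, and (11) holds. Apply proposition 3. □

## 4 TWO-DIMENSIONAL LINEAR REGRESSION

For $d=2$ the position $a(s)$ alone gives only $p_j=O(L_j^{-2})$, which is not enough. We use a path which makes a random choice between left and right at each vertex. We show that the matrix $B$ records all these choices, which supplies an additional factor $2^{-j}$.

We work in input coordinates in which $|X_1|\ge1$ and $\|(X,Y)\|\le M$, and put

$$t:=x_2/x_1,\qquad z:=y/x_1 .$$

Here subscripts denote coordinates. We identify a vector $\beta$ with the affine function $\beta(t)=\beta_1+\beta_2t$. The first step is to locate this line after a long segment.

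**Proposition 5** *Let $Q=e^\theta P$ be a probability distribution and let $\alpha>0$. Suppose that $|u_1|\ge1/\alpha$, that $|u_2|\le|u_1|/(2M)$, and that almost surely*

$$|\theta-(u^Tx)(y-\beta^Tx)|\le\alpha|u_1| .$$

*Then, with $\sigma:=\operatorname{sign}u_1$,*

$$(14)\qquad \mathbb E_P[\sigma(z-\beta(t))]^+\le4\alpha,\qquad \mathbb E_Q[\sigma(\beta(t)-z)]^+\le4\alpha .$$

PROOF The product $(u^Tx)(y-\beta^Tx)$ equals $u_1(z-\beta(t))$ times the factor $x_1^2(1+tu_2/u_1)\ge1/2$. Further, $\mathbb E_P\theta^+\le\mathbb E_Pe^\theta=1$ and $\mathbb E_Q\theta^-=\mathbb E_P[e^\theta\theta^-]\le1$. □

Thus a long move to the right makes $\beta$ nearly an upper tangent of the convex hull of the data, and a long move to the left makes it nearly a lower tangent. We next arrange that the two tangents have different slopes. For positive numbers $M,\tau,\gamma,\delta$ with $\delta\le1$, a number $m_0$, and affine functions $\ell_+,\ell_-$ whose slopes differ by at least $7\gamma$, consider the following conditions on $P$.

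(a) Almost surely $|X_1|\ge1$, $\|(X,Y)\|\le M$ and $\ell_-(t)\le z\le\ell_+(t)$.

(b) $|\mathbb E_Pt-m_0|\le\tau/4$.

(c) Each of the four points $\big(m_0\pm\tau,\ \ell_\sigma(m_0\pm\tau)-\sigma\gamma\tau\big)$, $\sigma\in\{+,-\}$, is the mean of $(t,z)$ under some probability measure bounded above by $P/\delta$.

For fixed parameters these conditions define a closed set.

**Proposition 6** *Let $d=2$ and let $P\in\mathcal P$ satisfy assumptions 1 and 2. There is a rational vector $v$ such that, after a rational linear change of the input coordinates, $\Phi_vP$ satisfies (a)–(c) with rational parameters.*

PROOF Start with coordinates in which $|X_1|\ge1$. By assumption 1 the convex hull of the support of $(t,z)$ has interior points. Let $F_+$ and $F_-$ be its upper and lower boundaries, and let $\Omega:=F_+-F_-$ be its width. Since $F_+$ and $-F_-$ are concave, $\Omega$ is differentiable outside a countable set, and both boundaries are differentiable wherever $\Omega$ is. The flows do not change the hull.

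We claim that a flow and a change of coordinates can make the width have a nonzero derivative at the mean of $t$. For $|\kappa|<1/(2M)$ take the new input $3(x_1+\kappa x_2,x_2)$. This acts on $(t,z)$ by a projective map, which sends $t$ to $t/(1+\kappa t)$ and the width to $\Omega(t)/(3+3\kappa t)$. Under $P_s:=\Phi_{se_1}P$, the new mean is the image of the point

$$m(s,\kappa):=\frac{\mathbb E_{P_s}[t/(1+\kappa t)]}{\mathbb E_{P_s}[1/(1+\kappa t)]} .$$

So we need a pair $(s,\kappa)$ such that $\Omega$ is differentiable at $m=m(s,\kappa)$ and

$$(15)\qquad \Omega'(m)(1+\kappa m)\neq\kappa\,\Omega(m).$$

Since $\Omega(m)>0$, for each $m$ at most one $\kappa$ violates (15). Also $\partial m/\partial\kappa<0$, because its negative is a weighted covariance of $t$ and $t/(1+\kappa t)$. If $\partial m/\partial s\ne0$ somewhere, then near that point $\kappa$ varies along each level curve of $m$. Choosing a level at which $\Omega$ is differentiable proves the claim.

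Otherwise $m$ does not depend on $s$. Since $1+\kappa m=1/\mathbb E_{P_s}[1/(1+\kappa t)]$, neither do the moments of $t$, and so neither does its law. Apply proposition 5 to (8), with $u=se_1$, $\alpha=1/s$ and $s\to\infty$. By (14), the lines $\beta$ are bounded above at the mean of $t$, and bounded below at a point on each side of it. Hence along a subsequence $\beta\to\beta_\infty$ and $P_s\to P_\infty$. By (14) again, $z\le\beta_\infty(t)$ on the support of $P$, with equality $P_\infty$-almost surely. As $t$ has the same law under $P_\infty$ and $P$, this gives $F_+=\beta_\infty$. Letting $s\to-\infty$ shows that $F_-$ is affine too. For affine $\Omega$, condition (15) does not involve $m$, and it holds for all but at most one $\kappa$. This proves the claim.

Now let $m_0$ be the new mean. Let $\ell_\pm$ be the tangents at $m_0$, and let $8\gamma$ be the absolute difference of their slopes. For small $\tau$ the four points in (c) are interior to the hull. This remains true when the two lines are moved slightly away from the hull. All requirements now hold strictly, so $v$, the coordinates and the parameters can be perturbed to rational ones.

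Finally, the means of $(t,z)$ under probability measures with bounded density form a convex set which is dense in the hull. That set contains the interior of the hull, so (c) holds for a small rational $\delta$. □

**Proposition 7** *Let $d=2$. If a compact set $S$ has the property in proposition 4, and its members satisfy (a)–(c) with common parameters, then $S$ is transient.*

PROOF *The path.* Let $N$ be a large constant and $R_j:=N^{2j}(j!)^2$ for $j\ge0$. Take the following independent random variables:

- uniform signs $\sigma_1,\sigma_2,\ldots$;
- a slope $k_1$ uniform on $[-1/N,1/N]$;
- intercepts $c_{j+1}$ uniform on $[NR_{j-1},2NR_{j-1}]$, for $j\ge1$.

Put $c_1:=0$ and

$$(16)\qquad k_{j+1}:=k_j-\sigma_j(c_{j+1}-c_j)/R_j .$$

Line $j$ is the set $\{(\rho,c_j+k_j\rho):\rho\in\mathbb R\}$. By (16), lines $j$ and $j+1$ meet at $\rho=\sigma_jR_j$. Let $a(j)$ be this point, so that segment $j$ of the path lies on line $j$. We have $|k_{j+1}-k_j|\le2/(Nj^2)$, and hence $|k_j|\le5/N$. The increment $u^{(j)}:=a(j)-a(j-1)$ has length at most $L_j:=3R_j$. Its first coordinate has sign $\sigma_j$ and modulus at least $R_j/2$.

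In the next three steps the constants in $O(\cdot)$ depend only on $S$ and the parameters. Start the flow from $P\in S$ and put $Q_j:=\Psi_jP$. By (8),

$$(17)\qquad Q_j=\exp\Big\{\sum_{i\le j}(x^Tu^{(i)})(y-x^T\beta^{(i)})\Big\}\,P$$

for certain vectors $\beta^{(i)}$.

*The mean of $t$ hardly moves.* Along segment $j$ the mean of $t/(1+k_jt)=x_2/(x_1+k_jx_2)$ is constant. Indeed, by (7) its derivative is a multiple of $\mathbb E[X_2\varepsilon]=0$. The slopes have total variation $O(1/N)$, so $\mathbb E_{Q_j}t=\mathbb E_Pt+O(1/N)$. For large $N$, condition (b) gives

$$(18)\qquad |\mathbb E_{Q_j}t-m_0|\le\tau/2\qquad\forall j .$$

*Each segment finds a tangent.* We claim that, for large $N$ and a constant $K$ depending only on the parameters,

$$(19)\qquad \|\beta^{(j)}\|\le K,\qquad |\beta^{(j)}_2-\ell'_{\sigma_j}|\le3\gamma\qquad\forall j .$$

Assume this for all indices below $j$. Then the terms with $i<j$ in (17) sum to $O(R_{j-1})=O(R_j/N^2)$. For large $N$, proposition 5 therefore applies to $Q_j$ with $u=u^{(j)}$ and $\alpha=\gamma\tau\delta/16$. Put $\phi:=\sigma_j(\beta^{(j)}-\ell_{\sigma_j})$. The first inequality in (14) with (c), and the second with (a), give

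$$\phi(m_0\pm\tau)\ge-\gamma\tau-4\alpha/\delta,\qquad \phi(\mathbb E_{Q_j}t)\le4\alpha .$$

By (18), the affine function $\phi$ has slope at most $(\gamma\tau+8\alpha/\delta)/(\tau/2)=3\gamma$ in modulus. Its value at $\mathbb E_{Q_j}t$ lies between the two bounds displayed. This proves (19), with $K$ independent of the induction hypothesis.

*The signs can be recovered.* Consider two realizations of the path which have the same $c_2,\ldots,c_j$ and $k_j$, and which are stopped at the same point during segment $j$. Suppose that they carry two members of $S$ to the same distribution. We claim that they have the same signs $\sigma_1,\ldots,\sigma_{j-1}$.

If not, let $i<j$ be the last index where the signs differ. By (16) the two paths share lines $i+1,\ldots,j$. Undoing the flows of their common final part, we reach a point of line $i+1$ at which the two distributions agree. Let $(a,B)$ and $(a,\tilde B)$ be the parameters accumulated up to that point. By the property in proposition 4, $\|B-\tilde B\|\le C_S$.

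The vector $\nu:=(-k_{i+1},1)^T$ is normal to line $i+1$, so by (6) motion along this line does not change $\nu^TB\nu$. Also $\nu^Ta(i)=c_{i+1}\ge NR_{i-1}$. Using (19),

$$\nu^TB\nu=\sum_{l\le i}(\nu^Tu^{(l)})(\nu^T\beta^{(l)})=c_{i+1}\,\nu^T\beta^{(i)}+O(R_{i-1})=c_{i+1}\big(\beta^{(i)}_2+O(1/N)\big).$$

The same holds for $\tilde B$. Hence $\beta_2^{(i)}-\tilde\beta_2^{(i)}=O(1/N)$. But the signs $\sigma_i$ differ, so by (19) this difference is at least $7\gamma-6\gamma=\gamma$ in modulus. We fix $N$ so large that this is a contradiction.

*Counting.* Fix $Q$ and $j\ge2$. Draw $s$ uniformly from $[j-1,j]$, and let $\rho$ be the first coordinate of $a(s)$. Given $\sigma_1,\ldots,\sigma_{j-1}$ and $c_2,\ldots,c_{j-1}$, the triple $(\rho,c_j,k_j)$ has density at most

$$\frac2{R_j}\cdot\frac1{NR_{j-2}}\cdot\frac N2=\frac1{R_jR_{j-2}} .$$

If $\Psi_s^{-1}Q\in S$, then $a(s)=(\rho,c_j+k_j\rho)$ lies in a disc of radius $C_S$ determined by $Q$. Since $|k_j|\le1$, the triple lies in a set of volume at most $2\pi C_S^2$. For each value of the triple and of $c_2,\ldots,c_{j-1}$, the previous step shows that at most one of the $2^{j-1}$ sign sequences can give $\Psi_s^{-1}Q\in S$. Therefore

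$$p_j(Q)\le\frac{2\pi C_S^2\,2^{1-j}}{R_jR_{j-2}}\le 36\pi C_S^2N^4\,j^4\,2^{-j}L_j^{-2},$$

which implies (11). □

PROOF OF THEOREM 1 FOR $d=2$ A linear change of the input coordinates only relabels the flows, so it preserves transience. If $S$ is transient, then so is $\Phi_v^{-1}S$, as we see by putting the segment $v$ in front of the path. By propositions 4, 6 and 7, the distributions in the theorem are thus covered by countably many transient sets. Apply proposition 3. □

## 5 WHEN SAFE IMPROVEMENT IS IMPOSSIBLE

PROOF OF THEOREM 2 There are exactly $d\le2$ input directions, and we take them as the coordinate axes. Only the diagonal $b$ of $B$ matters, so we write $\eta=(a,b)\in\mathbb R^{2d}$. By assumption 2, $\|X\|$ is bounded away from zero. Hence $\hat w_n$ is bounded, uniformly in $n$ and in the sample.

Take a prior density proportional to $u^2$, where $u(\eta)$ is continuously differentiable with compact support. Let $A(P_\eta)\succeq c_0I$ on that support. For a given sample define the constant vector fields

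$$V_j:=\partial/\partial a_j+\hat w_{n,j}\,\partial/\partial b_j .$$

By the normal equations, the derivative of the log likelihood along $V_j$ is $-n\,\mathbb E_{P_\eta}[X_j(Y-X^T\hat w_n)]$. Integration by parts shows that the posterior mean of $\mathbb E_{P_\eta}[X(Y-X^T\hat w_n)]$ is $\zeta/n$, where $\zeta$ is the posterior mean of $2Vu/u$. For any estimator $\tilde w_n=\hat w_n+f$, the posterior expected gain is thus at most

$$(20)\qquad 2n^{-1}f^T\zeta-c_0\|f\|^2\le\|\zeta\|^2/(c_0n^2).$$

Put $\psi_j(\eta):=\log\mathbb E_P[e^{\theta_\eta};X_j\ne0]$. This function depends only on $(a_j,b_j)$, and $-\partial\psi_j/\partial b_j$ is bounded above and away from zero. So $(a,\psi)$ are global coordinates on $\mathbb R^{2d}$, with Jacobian bounded above and away from zero. The field $\partial/\partial a_j+w_j(P_\eta)\,\partial/\partial b_j$ annihilates $\psi$, and in the new coordinates it is simply $\partial/\partial a_j$. Since $\hat w_n\to w(P_\eta)$ in probability, Jensen's inequality and bounded convergence give

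$$(21)\qquad \limsup_n\int n^2\Delta_n(P_\eta)\,u^2\,d\eta\le\frac4{c_0}\int\|\nabla_au\|^2\,d\eta,$$

where the gradient is taken at fixed $\psi$.

Choose $u=\chi(a)\varphi(\psi)$, where $\chi$ and $\varphi$ have compact support and equal one on given balls. The probabilities of the axes are proportional to $e^{\psi_j}$, so $c_0$ can be chosen independently of $\chi$. The right side of (21) is then at most $C_\varphi\int\|\nabla\chi\|^2da$. In one or two dimensions this can be made arbitrarily small, by a slow linear or logarithmic cutoff, respectively.

For a safe estimator, $n^2\Delta_n(P_\eta)\ge-o(1)$ uniformly on the support of $u$. By Fatou's lemma, the nonnegative function $\liminf_nn^2\Delta_n(P_\eta)$ has integral zero over the product of the two balls. The balls were arbitrary. □

PROOF OF THEOREM 3 The derivation of (20) and the coordinates $(a,\psi)$ are valid in every dimension when $X$ lies on the axes. Let $\pi_j:=P_\eta(X=e_j)$, which depends only on $\psi$, and let $\hat\pi_j$ be the empirical frequency. The weight $w_j(P_\eta)\in(1,2)$ depends only on $a_j$. When all frequencies are positive, ridge regression gives

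$$f_j=-\hat\lambda_n\hat w_{n,j}/(\hat\pi_j+\hat\lambda_n).$$

The left side of (20) is positive only if $0<\|f\|<2\|\zeta\|/(c_0n)$, and then it is at most $(f^T\zeta)^2/(c_0n^2\|f\|^2)$. Under the joint law of $\eta$ and the sample, $\zeta$ is bounded in $L_2$. So on this event $\hat\lambda_n\to0$ and $f/\|f\|\to-v/\|v\|$ in probability, where $v_j:=w_j/\pi_j\geq1$. By Jensen's inequality and dominated convergence, (21) holds with $(v^T\nabla_au)^2$ in place of $\|\nabla_au\|^2$.

The functions $s_j:=\pi_j\int_0^{a_j}da/w_j(a)$ satisfy $v^T\nabla_as_j=1$. Choose

$$u=\chi(s_1)\,\varphi(\psi,s_2-s_1,\ldots,s_d-s_1).$$

The resulting bound is $C_\varphi\int\chi'(s)^2ds$, which can be made arbitrarily small. We conclude as before. □

## 6 DISCUSSION

For linear regression with an intercept we have found exactly when the sample can be used to improve on least squares without any harm of order $n^{-2}$. Three input directions are necessary and sufficient.

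Two weights suffice because the flows do not commute. The commutator of $D_{e_1}$ and $D_{e_2}$ tilts the distribution by $x_1x^TA^{-1}Ce_2-x_2x^TA^{-1}Ce_1$, where $C=\mathbb E[\varepsilon^2XX^T]$. This vanishes on the support when there are two input directions. It also vanishes when $C$ is proportional to $A$, as it is throughout the normal linear model. With bounded noise and three directions, the flows reach more than a two-dimensional family of distributions, and section 4 quantifies this.

Expansions for the best regularization parameter are due to Larsen and Hansen (1994) for correctly specified networks, and to Koistinen (1998) under misspecification. Dæhlen, Hjort and Hobæk Haff (2026) derive first order limit laws for estimators tuned by cross validation. Lam and Wang (2026) show, for a wide class of perturbations of empirical risk minimization, that without side information the gain is at most of second order. Our results concern whether one estimator can secure that gain for all distributions.

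Baranchik (1973) proved finite sample domination of least squares for jointly normal data with at least three regressors. Stein effects in two dimensions are known for Poisson and gamma parameters under weighted losses (Clevenson and Zidek, 1975; Berger, 1980). We know of no earlier result of this kind for the prediction risk of a fitted straight line.

Several of our tools come from earlier work. The link between admissibility and recurrence is due to Brown (1971). Differential inequalities like $\Gamma_h\ge0$ are the basis of second order admissibility in parametric models (Ghosh and Sinha, 1981; Levit, 1985). The curves (7) are akin to the universal least favorable submodels of van der Laan and Gruber (2016). Proposition 3 adapts the random path method for proving transience; see Lyons and Peres (2016). Section 5 uses the method of Blyth (1951), with integration by parts in the natural parameter as in Brown and Hwang (1982).

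Theorem 1 is an asymptotic existence result. The guaranteed constants are small, and we do not claim domination at any fixed sample size. A practical estimator with the same property would be valuable. We have not treated unbounded data, the case $d\le2$ without assumption 2, or nonlinear networks.
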